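# An energy proof of the spectral dominance of multiple roots for single-delay linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a second-order retarded equation with one delay and constant real coefficients, Mazanti, Boussaada, Niculescu, and Vyhlídal characterized the existence of a pair of double complex conjugate characteristic roots and showed that such a pair, like a real root of multiplicity four, is strictly dominant. This paper gives a short, self-contained proof of their whole theorem. Dominance follows from a dimension count and integration by parts. The argument treats the real and complex cases together and does not use the values of the coefficients. It also proves strict dominance for retarded single-delay equations of order $n$ having a real root of multiplicity $2n$ or, when $n$ is even, a complex conjugate pair of multiplicity $n$.

## 1. Introduction

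This paper is concerned with the retarded equation

$$
y''(t)+a_1y'(t)+a_0y(t)+\alpha_1y'(t-\tau)+\alpha_0y(t-\tau)=0, \tag{1}
$$

in which $\tau>0$ and $a_1,a_0,\alpha_1,\alpha_0\in\mathbb R$. Its characteristic function is the quasipolynomial

$$
\Delta(s)=s^2+a_1s+a_0+e^{-s\tau}(\alpha_1s+\alpha_0). \tag{2}
$$

The exponential growth or decay of solutions is governed by the rightmost roots of $\Delta$ (see, e.g., Hale and Verduyn Lunel (1993)). The four coefficients can be used to assign four roots, but $\Delta$ generally has infinitely many. For stability purposes, one needs to know that the assigned roots lie to the right of all the others.

**Definition 1.** A real root $s_0$ of $\Delta$, or a pair of nonreal roots $s_0,\overline s_0$, is *strictly dominant* if all roots of $\Delta$ outside $\{s_0,\overline s_0\}$ have real part less than $\operatorname{Re}s_0$.

Dominance of a real root of multiplicity four is an instance of *multiplicity-induced dominance* (MID), and several proofs of it are known. Boussaada et al. (2020) use the argument principle. Mazanti et al. (2020a) combine an integral factorization of $\Delta$ with a numerical bound on the imaginary parts of competing roots. For equations of any order, Mazanti et al. (2021) express $\Delta$ through a Kummer function and apply a theorem of Wynn (1973) on its zeros. Boussaada et al. (2022a,b) locate those zeros by the Green transform of Hille (1922).

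The case of a double complex pair is due to Mazanti et al. (2020b) and is surveyed in Niculescu et al. (2021, Section 7.3). The proof sketched in the former paper starts from the real case and increases the imaginary part of the assigned root. One must then follow the other roots by continuity, rule out crossings of the vertical line through the pair, and rule out roots arriving from infinity. We are not aware of an earlier proof of the complex case along different lines.

Our goal is to replace both the real-root analysis and the continuation by one direct argument. Translate the four assigned roots to the imaginary axis. Together with any fifth root, they give a five-dimensional space of solutions of (1). Some nonzero solution therefore vanishes, with its derivative, at both ends of $[0,\tau]$. An energy identity for this solution forces the fifth root into the open left half-plane.

Testing a differential equation against the conjugate of its solution is a classical device. Its closest use in the MID literature is in Boussaada et al. (2022a,b), where it is applied to Whittaker's equation in the spectral variable. Here it is applied to an equation with constant coefficients in the time variable. The argument is also akin to the orthogonality proofs that locate the zeros of Szegő polynomials (Simon, 2005, Section 1.7), and was suggested by the analogy with Krein's continuous versions of those polynomials (see Denisov (2006)). No result from these works is used in our proofs.

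Section 2 states and proves the theorem of Mazanti et al. (2020b). Section 3, which is not needed for that proof, extends the argument to higher order and gives examples.

## 2. Main result

**Theorem 2** (Mazanti et al., 2020b). *Let $\Delta$ be as in (2) and let $s_0=\sigma_0+i\theta_0$ with $\sigma_0,\theta_0\in\mathbb R$.*

*(a) For $\theta_0=0$, the number $s_0$ is a root of $\Delta$ of multiplicity exactly $4$ if and only if*

$$
\begin{aligned}
a_1&=-\frac4\tau-2\sigma_0, &\qquad a_0&=\frac6{\tau^2}+\frac4\tau\sigma_0+\sigma_0^2,\\
\alpha_1&=-\frac2\tau e^{\sigma_0\tau}, & \alpha_0&=\frac2\tau e^{\sigma_0\tau}\Bigl(\sigma_0-\frac3\tau\Bigr).
\end{aligned} \tag{3}
$$

*(b) For $\theta_0\ne0$, put $S=\sin(\tau\theta_0)$, $C=\cos(\tau\theta_0)$, and $d=\tau^2\theta_0^2-S^2>0$. The numbers $s_0$ and $\overline s_0$ are roots of $\Delta$ of multiplicity exactly $2$ if and only if*

$$
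\begin{aligned}
a_1&=-2\sigma_0-2\theta_0\frac{\tau\theta_0-SC}{d},\\
a_0&=\sigma_0^2+2\sigma_0\theta_0\frac{\tau\theta_0-SC}{d}+\theta_0^2\,\frac{\tau^2\theta_0^2+S^2}{d},\\
\alpha_1&=2\theta_0e^{\sigma_0\tau}\,\frac{\tau\theta_0C-S}{d},\\
\alpha_0&=2\theta_0e^{\sigma_0\tau}\,\frac{\sigma_0(S-\tau\theta_0C)-\tau\theta_0^2S}{d}.
\end{aligned} \tag{4}
$$

*(c) In case (a), relations (3) imply that $s_0$ is strictly dominant.*

*(d) In case (b), relations (4) imply that the pair $s_0,\overline s_0$ is strictly dominant.*

It suffices to treat $\sigma_0=0$. Indeed, write $\Delta(z+\sigma_0)=z^2+b_1z+b_0+e^{-z\tau}(\beta_1z+\beta_0)$. The two sets of coefficients are related by the bijection

$$
a_1=b_1-2\sigma_0,\quad a_0=b_0-\sigma_0b_1+\sigma_0^2,\quad \alpha_1=e^{\sigma_0\tau}\beta_1,\quad \alpha_0=e^{\sigma_0\tau}(\beta_0-\sigma_0\beta_1),
$$

which carries the values of (3) and (4) at $\sigma_0=0$ to their general values.

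We say that a polynomial $q$ *divides* $\Delta$ if $\Delta/q$ is entire, and we write $D=d/dt$. Substituting $y(t)=t^ke^{\mu t}$ into the left-hand side of (1) gives

$$
\frac{\partial^k}{\partial s^k}\bigl(\Delta(s)e^{st}\bigr)\Big|_{s=\mu}. \tag{5}
$$

The complex-valued solutions of $q(D)y=0$ are spanned by the functions $t^ke^{\mu t}$, where $\mu$ is a root of $q$ of multiplicity greater than $k$. Hence, if $q$ divides $\Delta$, they all solve (1).

The next proposition contains the whole dominance argument. It allows both $\theta_0=0$ and $\lambda=\pm i\theta_0$ in its hypothesis.

**Proposition 3.** *Let $\theta_0\in\mathbb R$ and $\lambda\in\mathbb C$. If $(s^2+\theta_0^2)^2(s-\lambda)$ divides $\Delta$, then $\operatorname{Re}\lambda<0$.*

**Proof.** Set $L=D^2+\theta_0^2$ and $\langle f,g\rangle=\int_0^\tau f\,\overline g\,dt$, with associated norm $\|\cdot\|$. Call a function $g$ *clamped* if $g$ and $g'$ vanish at $0$ and at $\tau$. For smooth $f$ and $g$, integration by parts gives

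$$
\langle L^2f,g\rangle=\langle Lf,Lg\rangle\qquad\text{whenever $g$ is clamped.} \tag{6}
$$

The solutions of $L^2(D-\lambda)y=0$ form a space of dimension five, and being clamped imposes four linear conditions. So there is a clamped solution $y\not\equiv0$. It also solves (1), which at $t=\tau$ reads

$$
y''(\tau)=0.
$$

Put $w=y'-\lambda y$ and $u=Ly$. Then $L^2w=0$, $u(0)=y''(0)$, and $u(\tau)=0$. By (6),

$$
0=\langle L^2w,y\rangle=\langle Lw,Ly\rangle=\langle u'-\lambda u,u\rangle .
$$

Since $2\operatorname{Re}\langle u',u\rangle=|u(\tau)|^2-|u(0)|^2$, taking real parts yields

$$
|y''(0)|^2+2\operatorname{Re}\lambda\,\|u\|^2=0. \tag{7}
$$

Suppose that $\operatorname{Re}\lambda\ge0$. Then $y''(0)=0$ by (7). Thus $y,y',y''$ vanish at both endpoints, so $w$ is clamped as well, and (6) gives

$$
0=\langle L^2w,w\rangle=\|Lw\|^2 .
$$

The analytic function $Lw$ therefore vanishes identically. This means that $y$ solves the third-order equation $L(D-\lambda)y=0$ with $y(0)=y'(0)=y''(0)=0$. Hence $y\equiv0$, a contradiction. ∎

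**Proof of Theorem 2.** Let $\sigma_0=0$ and $q(s)=(s^2+\theta_0^2)^2$. If $q$ divides $\Delta$, then $\Delta/q$ has no zero in $\operatorname{Re}s\ge0$, by Proposition 3. The roots $\pm i\theta_0$ then have exactly the same multiplicities in $\Delta$ as in $q$, and they are strictly dominant. All four assertions thus follow once we check that $q$ divides $\Delta$ if and only if (3) holds (for $\theta_0=0$) or (4) holds (for $\theta_0\neq0$).

Let $\theta_0=0$. Divisibility means that

$$
e^{s\tau}\Delta(s)=e^{s\tau}(s^2+a_1s+a_0)+\alpha_1s+\alpha_0
$$

and its first three derivatives vanish at $0$, that is,

$$
a_0+\alpha_0=0,\quad a_1+\tau a_0+\alpha_1=0,\quad 2+2\tau a_1+\tau^2a_0=0,\quad 6+3\tau a_1+\tau^2a_0=0.
$$

The unique solution is $a_1=-4/\tau$, $a_0=6/\tau^2$, $\alpha_1=-2/\tau$, $\alpha_0=-6/\tau^2$, which is (3).

Let $\theta_0\ne0$. As the coefficients are real, divisibility means that $\Delta(i\theta_0)=\Delta'(i\theta_0)=0$. Equivalently, $e^{s\tau}\Delta(s)$ and

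$$
\Delta'(s)+\tau\Delta(s)=2s+a_1+\tau(s^2+a_1s+a_0)+\alpha_1e^{-s\tau}
$$

both vanish at $i\theta_0$. With $p=a_0-\theta_0^2$, the real and imaginary parts of these two conditions are

$$
\begin{aligned}
Cp-\theta_0Sa_1+\alpha_0&=0, &\qquad Sp+\theta_0Ca_1+\theta_0\alpha_1&=0,\\
\tau p+a_1+C\alpha_1&=0, & 2\theta_0+\tau\theta_0a_1-S\alpha_1&=0.
\end{aligned} \tag{8}
$$

The left column determines $p$ and $\alpha_0$ from $a_1$ and $\alpha_1$. After eliminating $p$, the right column becomes

$$
\begin{pmatrix}\tau\theta_0&-S\\ \tau\theta_0C-S&\tau\theta_0-SC\end{pmatrix}
\begin{pmatrix}a_1\\ \alpha_1\end{pmatrix}
=\begin{pmatrix}-2\theta_0\\0\end{pmatrix},
$$

a system with determinant $d>0$. Hence (8) has the unique solution

$$
a_1=-\frac{2\theta_0(\tau\theta_0-SC)}d,\quad
\alpha_1=\frac{2\theta_0(\tau\theta_0C-S)}d,\quad
p=\frac{2\theta_0^2S^2}d,\quad
\alpha_0=-\frac{2\tau\theta_0^3S}d,
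$$

which is (4). ∎

## 3. Extension and illustrative examples

### 3.1 Equations of higher order

For $n\ge1$, consider the retarded equation

$$
y^{(n)}(t)+\sum_{k=0}^{n-1}\bigl(a_ky^{(k)}(t)+\alpha_ky^{(k)}(t-\tau)\bigr)=0, \tag{9}
$$

with characteristic function $\Delta_n(s)=s^n+\sum_{k=0}^{n-1}(a_k+\alpha_ke^{-s\tau})s^k$. Mazanti et al. (2020b, Section 3.3) raise the problem of assigning a dominant complex pair of multiplicity $n$, and identify the description of the coefficients as the main obstacle. The proof of Proposition 3 needs no such description.

**Theorem 4.** *Let $\tau>0$ and $\sigma_0\in\mathbb R$, and let $R$ be a monic real polynomial of degree $n\geq 1$ with all its roots on the imaginary axis. There is exactly one choice of real coefficients in (9) for which $R(s-\sigma_0)^2$ divides $\Delta_n$. For this choice, every zero of $\Delta_n(s)/R(s-\sigma_0)^2$ has real part less than $\sigma_0$.*

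**Proof.** Translation by $\sigma_0$ is a bijection on quasipolynomials of this form, so we may take $\sigma_0=0$. Set $L=R(D)$, and now call $g$ clamped if $g,\dots,g^{(n-1)}$ vanish at $0$ and $\tau$. Since $R(-s)=(-1)^nR(s)$, integration by parts gives

$$
\langle L^2f,g\rangle=(-1)^n\langle Lf,Lg\rangle\qquad\text{whenever $g$ is clamped.} \tag{10}
$$

In particular, *a clamped solution of $L^2w=0$ is zero*: by (10), it solves the $n$-th order equation $Lw=0$, and its initial data vanish.

The real solutions of $L^2w=0$ form a space $E$ of dimension $2n$. By the fact just proved, the $2n$ functionals $w\mapsto w^{(k)}(\tau)$ and $w\mapsto w^{(k)}(0)$, $0\le k<n$, form a basis of the dual of $E$. Expanding $w\mapsto-w^{(n)}(\tau)$ in this basis gives the unique real coefficients for which every $w\in E$ satisfies (9) at $t=\tau$. By (5), with $\Delta_n$ in place of $\Delta$, this property holds if and only if $R^2$ divides $e^{s\tau}\Delta_n(s)$, or equivalently $\Delta_n$.

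Now let $\lambda$ be a zero of $\Delta_n/R^2$. The equation $L^2(D-\lambda)y=0$ has order $2n+1$, so it has a clamped solution $y\not\equiv0$. This function solves (9), whence $y^{(n)}(\tau)=0$. Put $w=y'-\lambda y$ and $u=Ly$, so that $u(0)=y^{(n)}(0)$ and $u(\tau)=0$. Taking $f=w$ and $g=y$ in (10) gives $\langle u'-\lambda u,u\rangle=0$, and therefore

$$
|y^{(n)}(0)|^2+2\operatorname{Re}\lambda\,\|u\|^2=0.
$$

If $\operatorname{Re}\lambda\ge0$, then $y^{(n)}(0)=0$. So $w$ is a clamped solution of $L^2w=0$, and $w\equiv0$. Then $y'=\lambda y$ and $y(0)=0$, contradicting $y\not\equiv0$. ∎

### 3.2 Examples of root assignment

*A real root of multiplicity $2n$.* The choice $R(s)=s^n$ recovers the dominance theorem of Mazanti et al. (2021, Theorem 3.1(b)) without hypergeometric functions.

*A complex pair of multiplicity $n$.* For even $n$ and $\theta_0\ne0$, take $R(s)=(s^2+\theta_0^2)^{n/2}$. Then a unique equation (9) has $\sigma_0\pm i\theta_0$ as roots of multiplicity $n$, and this pair is strictly dominant.

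*Double roots at several frequencies.* Let $n=2m$, $\sigma_0=0$, and $R(s)=\prod_{j=1}^m(s^2+\omega_j^2)$ with distinct $\omega_j>0$. Then each $\pm i\omega_j$ is a double root, and the rest of the spectrum lies in the open left half-plane. For $m=1$, this is the root pattern that Mazanti et al. (2020b) use for vibration suppression.

**Remark 5.** The parity assumption in the second example cannot simply be dropped. For $n=1$ and $\tau=1$, the function $s-\frac{3\pi}2e^{-s}$ vanishes at $\pm\frac{3\pi}2i$. It also has a positive root, since it is negative at $0$ and positive for large real $s$. We make no claim about complex pairs of odd multiplicity $n\ge3$.

## 4. Concluding remarks

We have proved all four assertions of Theorem 2 using only linear algebra, integration by parts, and basic facts about linear differential equations with constant coefficients. Strict dominance and the exact multiplicities both come from Proposition 3, while formulas (3) and (4) serve only to identify the equations to which it applies. What the argument needs is that the assigned roots, once translated to the imaginary axis, are the roots of a square $R^2$. This is why a quadruple real root and a double complex pair can be handled together, and why the proof extends to the higher-order configurations of Theorem 4.
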